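# The Optimal Privacy–Bias Tradeoff for Weighted Random Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study random walk learning in which each of $N$ nodes should be visited in proportion to a private weight in $[1,\kappa]$. Each node releases a locally differentially private version of its weight, and the walk runs on the released values. Ayache and El Rouayheb proposed Gamma noise for this task because it keeps the stationary distribution unbiased. We ask how small the bias can be at a given privacy level $(\epsilon,\delta)$.

For $N\ge5$, zero bias is possible exactly when $\delta>(1-1/\kappa)(\kappa e^{\epsilon})^{-1/(\kappa-1)}$, and Gamma noise then achieves it. Below this threshold we find the exact exponential rate of the optimal bias. Under pure privacy with $\epsilon\ge\ln\kappa$, the optimal bias is $\exp(-N\epsilon K/(\kappa-1)+o(N))$, where $K$ is the complete elliptic integral of the first kind with modulus $1/\kappa$. For $\epsilon<\ln\kappa$ it tends to $\tanh((\ln\kappa-\epsilon)/4)$.

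## I. Introduction

We consider decentralized learning on a graph, where a model is carried from node to node by a random walk and updated by stochastic gradient descent (SGD). Importance sampling [2] suggests visiting node $i$ in proportion to the gradient-Lipschitz constant $L_i$ of its loss. The Metropolis–Hastings rule does this, but each node must reveal $L_i$ to its neighbors, and $L_i$ depends on the node's data.

A node can instead release a noisy weight $R_i$. The stationary distribution becomes $R_i/\sum_jR_j$, which is generally biased even when $\mathbb E R_i=L_i$. Gamma noise is an exception [1]: it makes the ratio itself unbiased. However, it needs $\delta>0$, and $\delta$ is large when the weights vary widely. That is the regime in which importance sampling is useful. We ask whether this is a weakness of Gamma noise or a necessary cost, and how much bias must be accepted for stronger privacy.

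### A. Previous work

The closest work is that of Ayache and El Rouayheb [1]. They introduced the Gamma mechanism, proved that it is unbiased and bounded its privacy parameters, without giving a converse. Later work on random walk learning studies the trapping of weighted walks [3] and the privacy of model updates [4], [5].

The Dirichlet mechanism [6] privatizes a probability vector without bias, but one party holds the whole vector. Noisy weights are also used for private leader election in proof-of-stake systems [7]. We know of no earlier lower bound on the bias of normalized locally private weights that holds for every noise distribution.

Several of our tools are classical. A race between exponential clocks samples in proportion to their rates. Yellott [8] and Dagsvik [9] proved uniqueness results for such races by comparing choice sets of different sizes. The characterization in Theorem 1 is a counterpart for normalized weights at one network size. The link between proportional shares and convolution powers is known in risk allocation [10], and Pettie and Wang [11] use subordinators for exact sampling. We also use the equilibrium measure of Zolotarev's problem [12], [13], and inequalities for exponential sums of the kind developed in [14], [15]. We prove the versions we need.

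### B. Contributions

1. We identify all unbiased mechanisms and the privacy levels they can reach. The Gamma mechanism reaches all of these levels (Theorem 1).
2. Our main result gives the asymptotics of the optimal bias at every privacy level, with matching upper and lower bounds (Theorem 2). Stopping an exponential clock early gives an exponentially small bias but is not optimal. A small public correction to the clock multiplies the exponent by an elliptic integral, and no mechanism does better.
3. For $\delta>0$, apart from at most one value, mechanisms that spread the stationary distribution over order $N$ nodes come arbitrarily close to the optimal exponent (Theorem 3).

### C. Organization

Section II states the problem. Section III treats unbiased mechanisms, and Section IV gives the optimal tradeoff. Section V evaluates the formulas and Section VI concludes. The appendices contain the proofs.

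## II. Problem Description

### A. Problem Setting

**Network model.** There are $N$ nodes on a connected graph. Node $i$ has a loss $f_i$ with gradient-Lipschitz constant $L_i$, and the objective is $f=\frac1N\sum_if_i$. After rescaling, each $L_i$ may be any number in a public interval $[1,\kappa]$, with $\kappa>1$. Put $S=\sum_iL_i$ and $\bar L=S/N$. The target distribution is $\pi_w(i)=L_i/S$.

**Mechanisms.** A mechanism $\mathcal R$ is a family of laws $(P_r)_{r\in[1,\kappa]}$ on $(0,\infty)$. It may depend on $N$. As in [1], all nodes use the same mechanism, and node $i$ draws $R_i\sim P_{L_i}$ once, independently of the others.

### B. Bias of the Random Walk

From node $i$, the walk proposes a uniformly chosen neighbor $j$ and accepts with probability $\min\{1,R_j\deg(i)/(R_i\deg(j))\}$. Its stationary distribution is $\pi_{\mathcal R}(i)=R_i/\sum_jR_j$.

**Definition 1 (Bias).** The bias of $\mathcal R$ is
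$$b_N(\mathcal R)=\sup_{L\in[1,\kappa]^N}\ \frac12\sum_{i=1}^N\big|\mathbb E\,\pi_{\mathcal R}(i)-\pi_w(i)\big|.$$

The private algorithm of [1] uses the gradient estimate $\hat\nabla_i=(\bar L/L_i)\nabla f_i$ at node $i$. Its stationary mean, averaged over the noise, is within $2b_N(\mathcal R)\max_i\|\hat\nabla_i\|$ of $\nabla f$.

### C. Local Differential Privacy

**Definition 2.** For $\epsilon,\delta\ge0$, a mechanism is $(\epsilon,\delta)$-LDP if $P_r(A)\le e^\epsilon P_{r'}(A)+\delta$ for all $r,r'\in[1,\kappa]$ and all measurable sets $A$.

As in [1], this protects the release of the weights only. We study
$$\beta_N(\epsilon,\delta)=\inf\{b_N(\mathcal R):\ \mathcal R\text{ is }(\epsilon,\delta)\text{-LDP}\}.$$
The parameters $\kappa,\epsilon,\delta$ stay fixed as $N\to\infty$.

## III. Unbiased Mechanisms

The Gamma mechanism of [1] takes $P_r$ to be the Gamma law with shape $r/\theta$ and scale $\theta$. Define
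$$\delta^*(\epsilon)=\Big(1-\frac1\kappa\Big)(\kappa e^\epsilon)^{-1/(\kappa-1)}.$$

**Theorem 1 (Unbiased mechanisms).** *Let $N\ge5$.*

*(a) A mechanism has zero bias if and only if there is a function $\psi$ with $\int e^{-\lambda x}P_r(dx)=e^{-r\psi(\lambda)}$ for all $r\in[1,\kappa]$ and $\lambda\ge0$.*

*(b) An $(\epsilon,\delta)$-LDP mechanism with zero bias exists if and only if $\delta>\delta^*(\epsilon)$. In that case the Gamma mechanism is one for all large $\theta$.*

In particular, zero bias is incompatible with pure privacy. Moreover, $\delta^*(\epsilon)\to1$ as $\kappa\to\infty$, so for a wide range of weights some bias must be allowed.

## IV. The Optimal Privacy–Bias Tradeoff

### A. The Corrected Clock Mechanism

Suppose a node with weight $r$ releases an exponential variable of rate $r$. An observer can test whether it exceeds a threshold $y$. For the weights $1$ and $\kappa$, this test and its complement force $\delta$ to be at least
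$$\varphi_1(y)=e^{-y}-e^{\epsilon-\kappa y}\qquad\text{and}\qquad\varphi_2(y)=1-e^{-\kappa y}-e^\epsilon(1-e^{-y}).$$

**Definition 3 (Private horizon).**
$$h=h(\epsilon,\delta)=\inf\{y>0:\ \max(\varphi_1(y),\varphi_2(y))>\delta\}.$$

A clock stopped at time $h$ is $(\epsilon,\delta)$-LDP. Appendix A shows that $h=\infty$ exactly when $\delta\ge\delta^*(\epsilon)$, and that $h=0$ exactly when $\delta=0$ and $\epsilon<\ln\kappa$.

We modify the stopped clock by a public function $m$ that is close to $1$.

> **Algorithm 1: Corrected clock mechanism at node $i$**
>
> **Public parameters:** a horizon $Y$, a function $m$ on $[0,Y]$, and a large number $t$.
>
> 1. Draw $T_i\in[0,Y]$ with $\Pr(T_i\ge y)=e^{-L_iy}m(y)$ for $0\le y\le Y$.
> 2. Release $R_i=e^{-tT_i}$.

As $t\to\infty$, the stationary mass goes to the earliest clock. Appendix C shows that in this limit
$$\mathbb E\,\pi_{\mathcal R}(i)-\pi_w(i)=(L_i-\bar L)\Big(\int_0^Ye^{-Sy}m(y)^N\,dy-\frac1S\Big).\tag{1}$$
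For $m\equiv1$ the worst-case error is $e^{-NY+o(N)}$. The next lemma shows that a very small correction does much better. Let
$$K=\int_0^1\frac{dx}{\sqrt{(1-x^2)(1-x^2/\kappa^2)}}>\frac\pi2 .$$

**Lemma 1 (Correction).** *Let $0<Y<\infty$ and $0<E<KY$. Let $v\not\equiv0$ be an entire function that is nonnegative on $[0,Y]$, with $v(0)=0$. There are $c_0>0$ and a bounded complex neighborhood $\Omega$ of $[0,Y]$ with the following property. For every large $N$ there is a function $m$, analytic on $\Omega$ and real on $[0,Y]$, such that $|m-1|\le e^{-c_0N}|v|$ on $\Omega$ and*
$$\Big|\int_0^Ye^{-Sy}m(y)^N\,dy-\frac1S\Big|\le e^{-EN}\qquad\text{for all }S\in[N,\kappa N].$$

The function $m$ is found by solving a linear system of size $O(N)$. The envelope $v$ makes the correction vanish wherever the privacy constraint is tight.

### B. Bias Analysis

**Theorem 2 (Optimal bias).**

*(a) If $h=\infty$, then $\beta_N(\epsilon,\delta)=0$.*

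*(b) If $0<h<\infty$, then*
$$\lim_{N\to\infty}-\frac1N\ln\beta_N(\epsilon,\delta)=K\,h(\epsilon,\delta).$$
*Algorithm 1 achieves every smaller exponent.*

*(c) If $h=0$, then $\beta_N(\epsilon,0)\to\tanh\big((\ln\kappa-\epsilon)/4\big)$.*

For $\epsilon\ge\ln\kappa$ we have $h(\epsilon,0)=\epsilon/(\kappa-1)$, which gives the following.

**Corollary 1 (Pure privacy).**
$$\beta_N(\epsilon,0)=\begin{cases}\tanh\dfrac{\ln\kappa-\epsilon}{4}+o(1),&\epsilon<\ln\kappa,\\[2mm] \exp\Big(-\dfrac{\epsilon K}{\kappa-1}N+o(N)\Big),&\epsilon\ge\ln\kappa.\end{cases}$$

The exponent therefore jumps at $\epsilon=\ln\kappa$, and the bias is already exponentially small at the critical value.

The constant $K$ enters both bounds through the same sums of exponentials with rates in $[1,\kappa]$. In the construction, such a sum on $[0,h]$ compensates for the missing tail of the clock. In the converse, the square of such a sum concentrates just beyond $h$, where privacy forces every mechanism to differ from an exponential clock.

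### C. Spreading the Stationary Distribution

For large $t$, Algorithm 1 typically puts almost all stationary mass on one node. This suits the selection of a single node, but one run of SGD needs many nodes to take part.

For this purpose we start from a Poisson–Gamma law. We draw $J\sim\mathrm{Poisson}(rY)$ and then a Gamma variable of shape $\alpha J$, where $\alpha>0$ is a small constant. Appendix D transfers the correction of Lemma 1 to this law.

**Theorem 3 (Spread mechanisms).** *Let $0\le\delta'<\delta$ and $0<E<Kh(\epsilon,\delta')$. There is a constant $C$ such that, for every large $N$, some $(\epsilon,\delta)$-LDP mechanism satisfies*
$$b_N(\mathcal R)\le e^{-EN}\qquad\text{and}\qquad\sup_L\ \mathbb E\sum_i\pi_{\mathcal R}(i)^2\le\frac CN.$$

The function $h(\epsilon,\cdot)$ has at most one discontinuity on $(0,\delta^*)$. At every other $\delta$ in this interval, $E$ can be taken arbitrarily close to the optimal exponent.

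Deleting node $i$ changes the stationary gradient $\sum_j\pi_{\mathcal R}(j)\hat\nabla_j$ by at most $2\pi_{\mathcal R}(i)\max_j\|\hat\nabla_j\|$. By the Efron–Stein inequality, the stationary gradient for a single draw of these weights has mean squared error $O(\max_j\|\hat\nabla_j\|^2/N)$ as an estimate of $\nabla f$.

## V. Numerical Results

Table I evaluates our formulas at $\epsilon=3$. With weights ranging over a factor of ten, zero bias requires $\delta$ of about one half. At the same $\epsilon$, pure privacy costs only a bias of $e^{-0.52N}$ for large $N$.

| $\kappa$ | Threshold $\delta^*(3)$ | Exponent without correction, $\delta=0$ | Optimal exponent, $\delta=0$ |
|---|---|---|---|
| 2 | 0.012 | 3.000 | 5.057 |
| 5 | 0.253 | 0.750 | 1.190 |
| 10 | 0.499 | 0.333 | 0.525 |
| 100 | 0.917 | 0 | 0 (bias tends to 0.381) |

*Table I. The privacy–bias tradeoff at $\epsilon=3$.*

## VI. Conclusion

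We determined how much bias local privacy forces on the stationary distribution of a weighted random walk. Gamma noise suffices whenever zero bias is possible. Otherwise the optimal exponent is the private horizon multiplied by an elliptic integral.

Our results do not bound mixing times. The mechanisms release some very small weights, which may slow the walk on sparse graphs. The tradeoff under a mixing constraint remains open, as do node-dependent mechanisms and a version of Theorem 3 for $\delta=0$.

## References

[1] G. Ayache and S. El Rouayheb, "Private weighted random walk stochastic gradient descent," arXiv:2009.01790, 2020.

[2] D. Needell, R. Ward, and N. Srebro, "Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm," in *NeurIPS*, 2014.

[3] Z. Liu, M. Dwyer, and S. El Rouayheb, "Decentralized learning via random walk with jumps," arXiv:2604.12260, 2026.

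[4] E. Cyffers, A. Bellet, and J. Upadhyay, "Differentially private decentralized learning with random walks," in *ICML*, 2024.

[5] Y. Chen, C. Wang, and X. Xia, "Statistical inference for differentially private decentralized stochastic gradient descent with random walk communication," arXiv:2612.31823, 2026.

[6] P. Gohari et al., "The Dirichlet mechanism for differential privacy on the unit simplex," arXiv:1910.00043, 2019.

[7] C. Wang, D. Pujol, K. Nayak, and A. Machanavajjhala, "Private proof-of-stake blockchains using differentially-private stake distortion," in *USENIX Security*, 2023.

[8] J. I. Yellott, "The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution," *J. Math. Psychol.*, vol. 15, 1977.

[9] J. K. Dagsvik, "What independent random utility representations are equivalent to the IIA assumption?" *Theory and Decision*, vol. 80, 2016.

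[10] E. Furman, A. Kuznetsov, and R. Zitikis, "Weighted risk capital allocations in the presence of systematic risk," *Insurance Math. Econom.*, vol. 79, 2018.

[11] S. Pettie and D. Wang, "Universal perfect samplers for incremental streams," arXiv:2407.04931, 2024.

[12] A. A. Gonchar, "Zolotarev problems connected with rational functions," *Math. USSR-Sb.*, vol. 7, 1969.

[13] B. Beckermann and A. Townsend, "On the singular values of matrices with displacement structure," *SIAM J. Matrix Anal. Appl.*, vol. 38, 2017.

[14] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.

[15] T. Erdélyi, "Inequalities for exponential sums," arXiv:1602.02315, 2016.

## Appendix A: Preliminaries and Proof of Theorem 1

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They may depend on fixed parameters, but not on $N$, the weights, or the mechanism being bounded.

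For a mechanism $\mathcal R$, put
$$g_r(\lambda)=\int e^{-\lambda x}P_r(dx),\qquad \mu(d\lambda)=-g_1'(\lambda)\,d\lambda .$$
The function $g_1$ decreases strictly from $1$ to $0$. Thus $\mu$ is a probability measure with full support on $(0,\infty)$, and under it $g_1$ is uniform on $(0,1)$.

Definition 2 extends from sets to test functions with values in $[0,1]$. Hence privacy implies
$$g_1-e^\epsilon g_\kappa\le\delta,\qquad 1-g_\kappa-e^\epsilon(1-g_1)\le\delta.\tag{2}$$
Changing each $P_r$ by at most $\xi$ in total variation increases $\delta$ by at most $(1+e^\epsilon)\xi$.

**Lemma 2 (Polynomial tests).** *Let $Q$ be a homogeneous polynomial of degree $N-1$ in finitely many of the $g_r$. Let $|Q|_1$ be the sum of the absolute values of its coefficients. Let $\tilde Q(y)$ be obtained by substituting $e^{-ry}$ for each $g_r$. Then*
$$\Big|\int Q\,d\mu-\int_0^\infty\tilde Q(y)e^{-y}\,dy\Big|\le|Q|_1\,b_N(\mathcal R).$$

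*Proof.* The identity $1/x=\int_0^\infty e^{-\lambda x}d\lambda$ and independence give
$$\mathbb E\,\pi_{\mathcal R}(i)=\int_0^\infty(-g_{L_i}')\prod_{j\ne i}g_{L_j}\,d\lambda.\tag{3}$$
Take $L_i=1$. Since $1/S=\int_0^\infty e^{-Sy}dy$, this proves the claim for monomials. The general case follows by linearity. ∎

**Lemma 3 (Privacy of clocks).** *Let $m$ be a positive $C^2$ function on $[0,Y]$ with $m(0)=1$. Suppose that $\chi=-m'/m$ satisfies $|\chi|\le1/2$ and $|\chi'|\le1/8$, and that*
$$\varphi_j+e^\epsilon|m-1|\le\delta\quad\text{on }[0,Y],\qquad j=1,2.$$
*Then $G_r(y)=e^{-ry}m(y)=\Pr(T\ge y)$ defines an $(\epsilon,\delta)$-LDP family of laws on $[0,Y]$. When $m\equiv1$, we may take $Y=\infty$.*

*Proof.* The law has positive density $(r+\chi)G_r$ on $[0,Y)$ and an atom $G_r(Y)$ at $Y$. For $r<r'$, the likelihood ratio of $r'$ to $r$ has logarithmic derivative
$$-(r'-r)\Big(1+\frac{\chi'}{(r+\chi)(r'+\chi)}\Big)<0.$$
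At the atom it drops further, to $e^{-(r'-r)Y}<1$.

So it suffices to test the sets $[y,Y]$ in one direction and $[0,y)$ in the other. Since $G_r$ decreases in $r$, the resulting differences are at most
$$G_1-e^\epsilon G_\kappa=m\varphi_1$$
and
$$1-G_\kappa-e^\epsilon(1-G_1)=\varphi_2+(m-1)(e^{\epsilon-y}-e^{-\kappa y}).$$
These differ from $\varphi_1$ and $\varphi_2$ by at most $e^\epsilon|m-1|$. ∎

**The horizon.** Put $p=1/(\kappa-1)$ and $a=(1-1/\kappa)\kappa^{-p}$. The function $\varphi_1$ starts at $1-e^\epsilon\le0$, increases to its maximum $ae^{-p\epsilon}=\delta^*$, and then decreases.

If $\epsilon\ge\ln\kappa$, then $\varphi_2\le0$. If $\epsilon\le\ln\kappa$, then $\varphi_2$ increases from $0$ to its maximum $1-e^\epsilon+ae^{(1+p)\epsilon}$ and then decreases. This maximum is at most $\delta^*$ exactly when
$$a\sinh\big((p+\tfrac12)\epsilon\big)\le\sinh(\epsilon/2).$$
The inequality holds at $\epsilon=\ln\kappa$, where the maximum is $0$. It then holds for smaller $\epsilon$, because $\sinh((p+\frac12)\epsilon)/\sinh(\epsilon/2)$ is increasing.

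These facts give the descriptions of $h=0$ and $h=\infty$ in Section IV. They also show that $h(\epsilon,\cdot)$ is continuous on $(0,\delta^*)$, except possibly at $\delta=\max\varphi_2$.

**Proof of Theorem 1(a).** If $g_r=e^{-r\psi}$, then (3) equals $\int L_i\psi'e^{-S\psi}d\lambda=L_i/S$.

Conversely, suppose the bias is zero. Apply Lemma 2 to
$$Q=\big(g_rg_{r'}-g_{(r+r')/2}^2\big)^2g_1^{N-5},$$
for which $\tilde Q=0$. By continuity, $g_rg_{r'}=g_{(r+r')/2}^2$ for every $\lambda$. Thus $r\mapsto\ln g_r(\lambda)$ is midpoint affine and bounded above, hence affine.

Use $s=-\ln g_1(\lambda)\in(0,\infty)$ as the variable. Then $g_r=e^{-s-(r-1)y(s)}$, where $y$ is smooth and $y(0+)=0$. Lemma 2 with $Q=g_r^{N-1}$ gives
$$\int_0^\infty e^{-uy(s)}Ne^{-Ns}\,ds=\frac N{N+u},\qquad 0\le u\le(N-1)(\kappa-1).$$
By uniqueness of Laplace transforms, the map $y$ preserves the exponential law of rate $N$.

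If $y'(s_0)=0$, the image law would give mass at least $c\sqrt\eta$ to the $\eta$-neighborhood of $y(s_0)$ for small $\eta$. This is impossible for a bounded density. So $y$ is strictly monotone. It is increasing because $y\ge0$ and $y(0+)=0$. An increasing map that preserves this law is the identity, so $g_r=e^{-rs}$. ∎

**Proof of Theorem 1(b).** For an unbiased mechanism, $g_1-e^\epsilon g_\kappa=\varphi_1(\psi)$. This equals $\delta^*$ at some $\lambda\in(0,\infty)$, so (2) gives $\delta\ge\delta^*$.

Suppose $\delta=\delta^*$. Then $x\mapsto e^{-\lambda x}$ maximizes the integral against $P_1-e^\epsilon P_\kappa$ among functions with values in $[0,1]$. Its values lie strictly between $0$ and $1$, so this signed measure must vanish. That contradicts $\delta^*>0$.

Under the Gamma mechanism, the one-to-one transform $-\theta^{-1}\ln(R/\theta)$ has density
$$\frac{re^{-ry}\exp(-e^{-\theta y})}{\Gamma(1+r/\theta)},\qquad y\in\mathbb R.$$
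As $\theta\to\infty$, this law converges in total variation to the exponential law of rate $r$. The convergence is uniform in $r\in[1,\kappa]$, by Scheffé's lemma along convergent sequences of $r$. The limiting family is $(\epsilon,\delta^*)$-LDP by Lemma 3. Hence every $\delta>\delta^*$ is reached for large $\theta$. ∎

## Appendix B: Exponential Sums and Proof of Lemma 1

Let $\nu$ be the probability measure on $[1,\kappa]$ with density proportional to $((x^2-1)(\kappa^2-x^2))^{-1/2}$. Put
$$d=\int\frac2x\,\nu(dx),\qquad\gamma=dK.$$
Given $n$, define $1=z_0<z_1<\dots<z_n=\kappa$ by $\nu([1,z_k])=k/n$. Let
$$B(z)=\prod_{k=1}^n\frac{z-z_k}{z+z_k},\qquad D=\sum_{k=1}^n\frac2{z_k}=dn+O(1).$$

**Lemma 4 (Zolotarev points).** *We have*
$$\max_{[1,\kappa]}|B|\le e^{-\gamma n+o(n)},\qquad\prod_{1\le j\le n,\ j\ne k}\Big|\frac{z_k+z_j}{z_k-z_j}\Big|\le e^{\gamma n}\quad(1\le k\le n).$$

*Proof.* Let $U(z)=\int\ln\frac{x+z}{x-z}\,\nu(dx)$ on $(-1,1)$, continued analytically to the upper half-plane. Substituting $x^2$ as the variable of integration gives
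$$U'(z)=\int\frac{2x}{x^2-z^2}\,\nu(dx)=\frac d{\sqrt{(1-z^2)(1-z^2/\kappa^2)}}.$$
Thus $U(1)=\gamma$, and the boundary values of $U'$ on $(1,\kappa)$ are purely imaginary. The density of $\nu$ is in $L^{3/2}$, so $\operatorname{Re}U$ is continuous up to the real axis. With $V(z,x)=\ln|(z+x)/(z-x)|$, we conclude that
$$\int V(z,x)\,\nu(dx)=\gamma\qquad\text{for }z\in[1,\kappa].$$

The function $V(z,\cdot)$ is nonnegative, increasing to the left of $z$, and decreasing to its right. Let $I_j=[z_{j-1},z_j]$. For $j<k$, the value $V(z_k,z_j)$ is at most the $\nu$-average of $V(z_k,\cdot)$ over $I_{j+1}$. For $j>k$, it is at most the average over $I_j$. Summing gives the second inequality.

Now let $z\in I_k$. For $j<k$, the value $V(z,z_j)$ is at least the average over $I_j$. For $k\le j<n$, it is at least the average over $I_{j+1}$. Therefore
$$-\ln|B(z)|\ge n\Big(\gamma-\int_{I_k}V(z,x)\,\nu(dx)\Big).$$
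By Hölder's inequality, the last integral tends to zero uniformly in $z$ and $k$. ∎

Let $\mathcal E_n$ be the real span of $e^{-z_1\tau},\dots,e^{-z_n\tau}$, with the norm $\|\cdot\|$ of $L^2(0,\infty)$.

**Lemma 5 (Exponential sums).** *Let $q\in\mathcal E_n$ and $\tau\ge0$.*

*(a) $|q(\tau)|\le\sqrt{2\kappa n}\,\|q\|$.*

*(b) For $0<\sigma\le1/2$, we have $\|e^{\sigma\cdot}q\|\le\sqrt{2n}\,e^{\sigma D/(1-\sigma^2)}\|q\|$.*

*(c) For $\varrho\ge2\kappa$ and $\zeta\in\mathbb C$, we have $|q(\tau+\zeta)|\le2\sqrt{2\kappa n}\,e^{4\kappa n/\varrho+\varrho|\zeta|}\|q\|$.*

*(d) For large $n$, there is $q_0=\sum_kc_ke^{-z_k\tau}\in\mathcal E_n$ with*
$$\|q_0\|=1,\qquad\int_0^\infty(\tau-D)^2q_0(\tau)^2\,d\tau\le Cn,\qquad\sum_k|c_k|\le Cn^2e^{\gamma n}.$$

*Proof.* The space $\mathcal E_n$ has the standard orthonormal basis $\phi_1,\dots,\phi_n$ (the Müntz–Legendre basis [14]) with Laplace transforms
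$$\hat\phi_k(z)=\frac{\sqrt{2z_k}}{z+z_k}\prod_{1\le j<k}\frac{z-z_j}{z+z_j}.$$
The shift $q\mapsto q(\tau+\cdot)$ preserves $\mathcal E_n$ and does not increase the norm. So we may take $\tau=0$ in (a) and (c). In (a)–(c) we bound each $\phi_k$, and Cauchy–Schwarz then contributes the factor $\sqrt n$.

For (a), use $\phi_k(0)=\sqrt{2z_k}$.

For (b), apply Plancherel's theorem on the line $\operatorname{Re}z=-\sigma$. The first factor of $\hat\phi_k$ contributes squared norm $z_k/(z_k-\sigma)\le2$. The $j$th factor of the product has modulus at most
$$\frac{z_j+\sigma}{z_j-\sigma}\le\exp\frac{2\sigma}{z_j(1-\sigma^2)}.$$

For (c), write $\phi_k(\zeta)=\frac1{2\pi i}\oint_{|z|=\varrho}\hat\phi_k(z)e^{z\zeta}dz$ and use $(\varrho+\kappa)/(\varrho-\kappa)\le e^{4\kappa/\varrho}$.

For (d), let $\ell=\lceil\sqrt n\rceil$ and define $q\in\mathcal E_n$ by
$$\hat q(z)=\prod_{j=1}^{\ell}\frac{z_j}{z_j+z}\prod_{j=\ell+1}^n\frac{z_j-z}{z_j+z}.$$
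Its coefficients are the residues of $\hat q$. By Lemma 4, each is at most $2\kappa e^{\gamma n}$ in modulus. For real $\omega$,
$$(1+\omega^2)^{-\ell}\le|\hat q(i\omega)|^2\le(1+\omega^2/\kappa^2)^{-\ell}.$$
Hence $\|q\|^2\ge c\ell^{-1/2}$ and $\int\omega^4|\hat q(i\omega)|^2d\omega\le C\ell^{-5/2}$. Also,
$$-\frac{\hat q'}{\hat q}(i\omega)=\sum_{j\le\ell}\frac1{z_j+i\omega}+\sum_{j>\ell}\frac{2z_j}{z_j^2+\omega^2},$$
which differs from $D$ by at most $3\ell+2n\omega^2$. The Laplace transform of $(\tau-D)q$ is $-\hat q'-D\hat q$. Plancherel's theorem now gives
$$\|(\tau-D)q\|^2\le C(\ell^2+n^2/\ell^2)\|q\|^2\le Cn\|q\|^2.$$
Take $q_0=q/\|q\|$. ∎

**Proof of Lemma 1.** Choose $Y'\in(E/K,Y)$ and $\sigma\in(0,1/2)$ with $Y'/(1-\sigma^2)<Y$. Put $T=NY$ and $n=\lfloor NY'/d\rfloor$, so that $D=NY'+O(1)$. By Lemma 5(b) and Cauchy–Schwarz, there is $c_0>0$ such that, for large $N$ and all $q\in\mathcal E_n$,
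$$\int_T^\infty|q|\,d\tau+\Big(\int_T^\infty q^2\,d\tau\Big)^{1/2}\le e^{-3c_0N}\|q\|.\tag{4}$$

The function $v$ has finitely many zeros in $[0,Y]$, each of finite order. Remove from $[0,T]$ the points within $N^{-2}$ of a zero of $v(\tau/N)$. On what remains, $v(\tau/N)\ge N^{-C}$. By Lemma 5(a), the removed set carries only an $O(1/N)$ fraction of $\|q\|^2$. Together with (4), this gives
$$\int_0^Tv(\tau/N)q(\tau)^2\,d\tau\ge N^{-C}\|q\|^2.\tag{5}$$

So there is a unique $q_*\in\mathcal E_n$ such that
$$\int_0^Tv(\tau/N)q_*(\tau)q(\tau)\,d\tau=\int_T^\infty q(\tau)\,d\tau\qquad\text{for all }q\in\mathcal E_n.\tag{6}$$
Taking $q=q_*$ and using (4) and (5) gives $\|q_*\|\le e^{-2c_0N}$ for large $N$.

Fix $\varrho\ge2\kappa$ with $4\kappa Y'/(d\varrho)\le c_0/3$. Let $\Omega$ be the neighborhood of $[0,Y]$ of radius $c_0/(3\varrho)$. Lemma 5(c) gives $|q_*(Ny)|\le e^{-c_0N}$ on $\Omega$. Define
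$$F(y)=v(y)q_*(Ny),\qquad m=(1+F)^{1/N}.$$
For large $N$, the function $m$ is analytic on $\Omega$ and $|m-1|\le|F|\le e^{-c_0N}|v|$.

It remains to bound the error. At $S=Nz$ it equals $H(z)/N$, where
$$H(z)=\int_0^Te^{-z\tau}F(\tau/N)\,d\tau-\frac{e^{-zT}}z.$$
By (6), $H$ vanishes at $z_1,\dots,z_n$. For large $N$, the function $zH(z)/(z+1)$ is analytic and bounded by $2$ in the right half-plane. Dividing by the Blaschke product $B$ preserves this bound. Lemma 4 therefore gives, on $[1,\kappa]$,
$$|H|\le4|B|\le e^{-\gamma n+o(n)}=e^{-KY'N+o(N)}.$$
Since $KY'>E$, the lemma follows. ∎

## Appendix C: Proof of Theorem 2

### 1. Achievability in parts (a) and (b)

In Algorithm 1, the clocks have bounded densities below $Y$, so ties occur only at $Y$. For fixed $N$ and uniformly in $L$, as $t\to\infty$ the mean $\mathbb E\,\pi_{\mathcal R}(i)$ tends to
$$\int_0^Y(L_i+\chi)e^{-Sy}m^N\,dy+\frac1Ne^{-SY}m(Y)^N.\tag{7}$$
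Let $I=\int_0^Ye^{-Sy}m^Ndy$. Expression (7) is $L_iI$ plus a term independent of $i$, and it sums to $1$ over $i$. It therefore equals $1/N+(L_i-\bar L)I$. Since $\pi_w(i)=1/N+(L_i-\bar L)/S$, this proves (1).

If $h=\infty$, take $m\equiv1$ and let $Y\to\infty$. Lemma 3 and (1) prove part (a).

If $0<h<\infty$, apply Lemma 1 with $Y=h$, any $E\in(0,Kh)$, and
$$v(y)=y\,(\delta-\varphi_1(y))(\delta-\varphi_2(y)).$$
On $[0,h]$ we have $0\le v\le C(\delta-\varphi_j)$ for $j=1,2$. Hence $e^\epsilon|m-1|\le\delta-\varphi_j$ for large $N$. Cauchy's estimates show that $\chi$ and $\chi'$ tend to zero uniformly on $[0,h]$. By Lemma 3, the mechanism is $(\epsilon,\delta)$-LDP. By (1), its bias is at most $\kappa Ne^{-EN}$ when $t$ is large enough.

### 2. Converse in part (b)

Let $\mathcal R$ be any $(\epsilon,\delta)$-LDP mechanism, and write $b=b_N(\mathcal R)$. Fix $y_0>0$ with $\max_j\varphi_j(y_0)>\delta$. We will show that, for large $N$,
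$$b\ge cN^{-5}e^{-NKy_0}.\tag{8}$$
This suffices, because $y_0$ can be taken arbitrarily close to $h$.

**Step 1: privacy makes a window light.** Define $s(\lambda)$ and $y(\lambda)$ by $g_1=e^{-s}$ and $g_\kappa=e^{-s-(\kappa-1)y}$. Then (2) says that
$$\Phi(s,y):=\max\Big\{e^{-s}\big(1-e^{\epsilon-(\kappa-1)y}\big),\ 1-e^\epsilon+e^{-s}\big(e^\epsilon-e^{-(\kappa-1)y}\big)\Big\}\le\delta.$$
Since $\Phi(y_0,y_0)>\delta$, there is $\eta\in(0,y_0)$ with $\Phi(y_0+2\eta,y_0-\eta)>\delta$. The term that exceeds $\delta$ there only grows when $y$ increases or $s$ decreases. Consequently $s>y_0+2\eta$ on the set
$$W=\{\lambda:\ |y(\lambda)-y_0|\le\eta\}.$$
Let $\mu_W=g_1^{N-1}\mathbf 1_W\,\mu$, and write $\|\cdot\|_W$ for its $L^2$ norm. Since $g_1$ is uniform under $\mu$,
$$\mu_W(W)\le\frac1Ne^{-N(y_0+2\eta)}.\tag{9}$$

**Step 2: small bias forces an exponential form on $W$.** Put
$$u_r=g_r/g_1,\qquad x_1=e^{-(\kappa-1)(y_0+\eta)},\qquad x_2=e^{-(\kappa-1)(y_0-\eta)},$$
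and let $M=\lfloor(N-3)/2\rfloor$ and $\xi=2\sqrt b/x_1^2$. We claim that
$$\big\|u_r^M-e^{-M(r-1)y}\big\|_W\le4\xi\qquad\text{for all }r\in[1,\kappa].\tag{10}$$

Take two $j$-tuples of weights with equal sums, where $j\le M$. Lemma 2, applied to $(\prod_ig_{r_i}-\prod_ig_{r_i'})^2g_1^{N-1-2j}$, gives
$$\Big\|\prod_iu_{r_i}-\prod_iu_{r_i'}\Big\|_W\le2\sqrt b.\tag{11}$$

Let $a_r=u_re^{(r-1)y}$. Then $a_r>0$, $a_1=a_\kappa=1$ and $\|a_r\|_W\le1/x_1$. By (11),
$$\|a_{r_1}a_{r_2}-a_{r_3}a_{r_4}\|_W\le\xi\qquad\text{whenever }r_1+r_2=r_3+r_4.$$

For each $r$, one of $2r-1$ and $2r-\kappa$ lies in $[1,\kappa]$. Calling it $r'$, we get $\|a_r^2-a_{r'}\|_W\le\xi$. For $a\ge0$ we have $2(a-1)_+\le(a^2-1)_+$. So the finite quantity $\Lambda=\sup_r\|(a_r-1)_+\|_W$ satisfies $2\Lambda\le\Lambda+\xi$, that is, $\Lambda\le\xi$.

With $r''=1+\kappa-r$, we also have $\|a_ra_{r''}-1\|_W\le\xi$ and
$$(1-a_r)_+\le|1-a_ra_{r''}|+(a_{r''}-1)_+.$$
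Therefore $\|a_r-1\|_W\le3\xi$ for every $r$.

Finally, write $M(r-1)=j(\kappa-1)+(\tilde r-1)$ with an integer $0\le j<M$ and $\tilde r\in[1,\kappa]$. By (11), $u_r^M$ is within $2\sqrt b\le\xi$ of
$$u_1^{M-1-j}u_\kappa^ju_{\tilde r}=e^{-M(r-1)y}a_{\tilde r}.$$
Since $y>0$ on $W$, this proves (10).

**Step 3: a test that detects the window.** Take $n=\lfloor My_0/d\rfloor$ and the function $q_0$ of Lemma 5(d). Put $A=\sum_k|c_k|$. Since $2\gamma n\le NKy_0$,
$$A^2\le CN^4e^{NKy_0}.\tag{12}$$
Let $\iota=N-3-2M\in\{0,1\}$, and consider
$$Q=\Big(\sum_kc_kg_{z_k}^M\Big)^2(g_\kappa-x_1g_1)(x_2g_1-g_\kappa)\,g_1^{\iota}.$$
This polynomial is homogeneous of degree $N-1$, and $|Q|_1\le4A^2$.

Its comparison integral in Lemma 2 is
$$\int_0^\infty q_0(My)^2\,e^{-(3+\iota)y}\big(e^{-(\kappa-1)y}-x_1\big)\big(x_2-e^{-(\kappa-1)y}\big)\,dy.$$
We have $D/M\to y_0$. By Lemma 5(d), the probability measures $Mq_0(My)^2dy$ converge weakly to the point mass at $y_0$. The remaining factor is bounded, continuous, and positive at $y_0$. Hence
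$$\int Q\,d\mu\ge\frac cN-4A^2b.\tag{13}$$

On the other hand, $Q\le0$ outside $W$. On $W$, the product of the two linear factors is at most $g_1^2$. Thus, by (10),
$$\int Q\,d\mu\le\Big\|\sum_kc_ku_{z_k}^M\Big\|_W^2\le2\big\|e^{My}q_0(My)\big\|_W^2+CA^2b.$$
By Lemma 5(a), $|e^{My}q_0(My)|^2\le2\kappa n\,e^{N(y_0+\eta)}$ on $W$. With (9), this gives
$$\int Q\,d\mu\le Ce^{-\eta N}+CA^2b.\tag{14}$$
Comparing (13) and (14) yields $A^2b\ge c/N$ for large $N$. Now (12) gives (8).

### 3. Part (c)

Put $\vartheta=\kappa e^{-\epsilon}>1$. Give weight $\kappa$ to $k$ nodes and weight $1$ to the others, with $k/(N-k)\to(\kappa e^\epsilon)^{-1/2}$. Let $p$ be the expected stationary mass of the $k$ heavy nodes.

Pure privacy gives $-g_\kappa'\le-e^\epsilon g_1'$. By (3),
$$p\le ke^\epsilon\int g_\kappa^{k-1}g_1^{N-k}\,d\mu,\qquad1-p=(N-k)\int g_\kappa^kg_1^{N-k-1}\,d\mu.$$
Fix $0<\eta<e^{-\epsilon}$. Where $g_1\ge1-\eta$, (2) gives $g_\kappa\ge1-e^\epsilon\eta$. Splitting the first integral accordingly,
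$$p\le\frac{ke^\epsilon(1-p)}{(N-k)(1-e^\epsilon\eta)}+ke^\epsilon(1-\eta)^{N-k}.$$
Let $N\to\infty$ and then $\eta\to0$. We get $p\le1/(1+\sqrt\vartheta)+o(1)$, uniformly over mechanisms. The target mass of these nodes tends to $\sqrt\vartheta/(1+\sqrt\vartheta)$. Therefore
$$\liminf_N\beta_N(\epsilon,0)\ge\frac{\sqrt\vartheta-1}{\sqrt\vartheta+1}=\tanh\frac{\ln\vartheta}4.$$

For the upper bound, replace each $L_i$ by $\min(L_i,e^\epsilon)$. This changes the odds of any set of nodes by a factor of at most $\vartheta$. So the target moves in total variation by at most
$$\sup_{x>0}\Big(\frac{\vartheta x}{1+\vartheta x}-\frac x{1+x}\Big)=\frac{\sqrt\vartheta-1}{\sqrt\vartheta+1}.$$
If $\epsilon>0$, apply part (b) to the clipped weights in $[1,e^\epsilon]$, which adds a bias of $o(1)$. If $\epsilon=0$, release a constant. ∎

## Appendix D: Proof of Theorem 3

Choose a finite $Y\le h(\epsilon,\delta')$ and $E'$ with $E<E'<KY$. Let $m,c_0,\Omega$ come from Lemma 1, with exponent $E'$ and $v(y)=y$. Fix $\rho\in(0,1/4)$ with $c_0/(6\rho)>E'$. We will then fix a small $\alpha\in(0,1)$, independent of $N$.

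**The base law.** Let $J\sim\mathrm{Poisson}(rY)$. Given $J$, let $X$ be Gamma with shape $\alpha J$ and scale $1$, with $X=0$ if $J=0$. The law $P_r^0$ of $X$ has Laplace transform $e^{-ry(\lambda)}$, where
$$y(\lambda)=Y\big(1-(1+\lambda)^{-\alpha}\big).$$
It has an atom $e^{-rY}$ at zero. The term $J=1$ shows that its density satisfies $p_r(x)\ge cx^{\alpha-1}e^{-x}$. Also $\mathbb Ee^{X/2}\le C$.

Given $J=j\ge1$, the variable $X^\alpha$ has density $ju^{j-1}\exp(-u^{1/\alpha})/\Gamma(1+\alpha j)$. As $\alpha\to0$, this tends to $ju^{j-1}\mathbf 1_{(0,1)}(u)$. Moreover $\mathbb E(1-y/Y)^J=e^{-ry}$. Hence $Y(1-X^\alpha)$ converges in total variation, uniformly in $r$, to an exponential clock of rate $r$ stopped at $Y$.

By Lemma 3, for small $\alpha$ the family $(P_r^0)$ is $(\epsilon,\delta'')$-LDP for some $\delta''<\delta$.

**The correction.** Define
$$\Delta_r(u)=e^{-rY(1-u)}\big(m(Y(1-u))-1\big).$$
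This function is analytic and $O(e^{-c_0N})$ on a fixed neighborhood of $[0,1]$. For $|\zeta|\ge\rho$ and $|\arg\zeta|\le3\pi/4$, the point $\zeta^{-\alpha}$ is within $O(\alpha)$ of $[0,1]$. Fixing $\alpha$ small enough, Cauchy's estimate gives, on this region,
$$|\Delta_r(\zeta^{-\alpha})-\Delta_r(0)|\le Ce^{-c_0N}|\zeta|^{-\alpha}.$$

Let $\mathcal C$ be the boundary of the region, oriented upward. It consists of two rays and a circular arc. For $x>0$, define the real function
$$k_r(x)=\frac{e^{-x}}{2\pi i}\int_{\mathcal C}e^{\zeta x}\big(\Delta_r(\zeta^{-\alpha})-\Delta_r(0)\big)\,d\zeta.$$
The rays contribute at most $Ce^{-c_0N}x^{\alpha-1}$ to the integral, and the arc at most $Ce^{-c_0N}e^{\rho x}$. Thus
$$|k_r(x)|\le Ce^{-c_0N}x^{\alpha-1}e^{-(1-2\rho)x}.\tag{15}$$
By Fubini's theorem and Cauchy's formula, closing the contour to the right, $k_r$ has Laplace transform $\Delta_r((1+\lambda)^{-\alpha})-\Delta_r(0)$.

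Add to $P_r^0$ the density $k_r$ and an atom $\Delta_r(0)$ at zero. The result is a signed measure $P_r^1$ with Laplace transform $e^{-ry(\lambda)}m(y(\lambda))$. It has total mass $1$ and an atom $e^{-rY}m(Y)$ at zero.

Take the normalized weights to be uniform when all outputs vanish. For the product of these signed measures, formula (3) then holds with the additional term $N^{-1}e^{-SY}m(Y)^N$. Substituting $y=y(\lambda)$ gives exactly (7). By (1), the error is $O(Ne^{-E'N})$.

**Positivity.** Let $x_N=c_0N/(3\rho)$. By (15), $|k_r|\le Ce^{-c_0N/3}p_r$ on $(0,x_N]$. So $P_r^1$ is positive on $[0,x_N]$ for large $N$. Its total variation beyond $x_N$ is at most $Ce^{-x_N/2}\le Ce^{-E'N}$.

Move this signed tail mass to the atom at zero. We obtain a probability law $P_r^2$ within $O(e^{-E'N})$ of $P_r^1$. The product measure changes by $O(Ne^{-E'N})$, so the error is still $O(Ne^{-E'N})$. Also $P_r^2$ is within $o(1)$ of $P_r^0$, uniformly in $r$. Hence $(P_r^2)$ is $(\epsilon,\delta)$-LDP for large $N$.

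Finally, replace the output $0$ by a number $t_N\in(0,1)$. This preserves privacy. For fixed $N$, the added bias tends to zero with $t_N$, uniformly in $L$, because $\sup_rP_r^2((0,x])\to0$ as $x\to0$. For small enough $t_N$, the resulting mechanism has bias at most $e^{-EN}$ for all large $N$.

**Spread.** The outputs satisfy $\mathbb ER_i^2\le C$ and $\Pr(R_i\ge1)\ge c$, uniformly in $L_i$ and in large $N$. By Hoeffding's inequality, $\sum_iR_i\ge cN/2$ except with exponentially small probability. Therefore
$$\mathbb E\sum_i\pi_{\mathcal R}(i)^2\le\frac{4\sum_i\mathbb ER_i^2}{c^2N^2}+e^{-c^2N/2}\le\frac CN.\qquad∎$$
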